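# Asymptotic Theory for Regularization: Singular Networks and Generic Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a penalty such as weight decay can improve a possibly misspecified neural network of fixed architecture as the sample size $n$ grows. Existing second-order answers assume a nondegenerate risk minimum. We remove this assumption for every loss that is analytic in the weights, with compact weight set and compact sample space. For an open and dense set of distributions, the best deterministic regularization parameter lowers the expected risk by $O(n^{-2})$. The sign of the first-order bias in the penalty of the unregularized solution decides whether it helps. When this bias is positive, we obtain exact power laws for the optimal parameter and the gain. Their exponents can differ from the classical ones on open sets of distributions. On finite sample spaces, the generic $O(n^{-2})$ bound extends, for truncated risk, to ReLU and other definable networks with unbounded weights.

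## 1 INTRODUCTION

Let $Z_1,\dots,Z_n$ be independent observations with law $P$ on a space $\mathcal Z$, and let $P_n$ be their empirical distribution. A network with weights $w\in W$ incurs the loss $\ell(z,w)$. The usual example is $z=(x,y)$ and $\ell=(y-g(x,w))^2$. Write $r_P(w)=\mathbb E_P\,\ell(Z,w)$, $r=r_P$ and $r^*=\inf_W r$. Given a penalty $Q$, let $\hat w_n(\lambda)$ be any measurable choice of a global minimizer of

$$(1)\qquad r_{P_n}(w)+\lambda Q(w).$$

The expected excess risk and the gain from the best deterministic $\lambda$ are

$$(2)\qquad J_n(\lambda)=\mathbb E\,r(\hat w_n(\lambda))-r^*,\qquad \Gamma_n=J_n(0)-\inf_{\lambda\ge0}J_n(\lambda).$$

Koistinen (1998) studied (2) for misspecified one-dimensional linear regression. He found a constant $\alpha_1$ such that, if $\alpha_1>0$, the best $\lambda$ is about $\alpha_1/n$ and the gain has order $n^{-2}$. He showed that $\alpha_1$ can be negative, and raised the question of misspecified nonlinear networks. Larsen and Hansen (1994) had treated correctly specified nonlinear models. Recently Lam and Wang (2026) obtained the $n^{-2}$ order for general smooth losses, assuming a unique risk minimizer with positive definite Hessian.

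For a network this assumption is a serious one. It fails at every distribution when the architecture has a continuous symmetry, as with softmax outputs, attention or consecutive linear layers. Further degeneracies come from redundant units, and the degeneracies of a general deep network have not been classified.

We answer the question for generic $P$ without any hypothesis on the minimizers. For analytic losses on compact sets, Theorem 1 gives two alternatives. In the first,

$$J_n(\lambda)-J_n(0)\approx b\lambda^{\rho}-\kappa\lambda/n,\qquad b>0,\quad 1<\rho\le2,$$

where $\kappa/(2n)$ is the leading bias of the smallest penalty among the unregularized solutions. Thus regularization helps when unregularized training overestimates the penalty, and hurts when it underestimates it. In the second alternative, with overwhelming probability no $\lambda$ helps, even one chosen with knowledge of $P$. In both, $\Gamma_n=O(n^{-2})$.

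Section 2 shows that for generic $P$ the network splits into a regular model and a singular remainder. Section 3 shows that the remainder can only add to the risk, and computes how much. Section 4 treats nonsmooth networks on finite sample spaces. Throughout, $c$ and $C$ denote positive constants that may depend on $P$ and change from line to line.

## 2 A NORMAL FORM FOR ANALYTIC NETWORKS

**Assumption 1** *The space $\mathcal Z$ is compact and metric, $W\subset\mathbb R^D$ is compact and subanalytic, and $Q:W\to[0,\infty)$ is continuous and subanalytic. For some open $W'\subset\mathbb C^D$ containing $W$, the loss extends to a continuous function on $\mathcal Z\times W'$ that is holomorphic in $w$.*

This covers networks of any depth built from tanh, softplus, GELU, softmax and attention, with bounded data and squared or cross-entropy loss. The set $W$ may be a ball or a box, and $Q$ may be $\|w\|_2^2$, $\|w\|_1$ or a group norm.

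We give distributions the weak topology. If $P'\to P$ and $F$ is jointly continuous, then $\mathbb E_{P'}F(Z,\cdot)\to\mathbb E_PF(Z,\cdot)$ uniformly on compact sets. By Hoeffding's inequality, every neighborhood $\mathcal N$ of $P$ satisfies

$$(3)\qquad \Pr(P_n\notin\mathcal N)\le Ce^{-cn}.$$

We use three standard facts. A *unit* is an analytic function without zeros.

**Fact 1** (Demailly, 2012, II.3.22) *An increasing sequence of coherent ideal sheaves on a complex manifold is stationary on each compact set.*

**Fact 2** (Bierstone and Milman, 1988, Theorem 0.1 and Corollary 4.9) *A compact subanalytic set is an analytic image of a compact analytic manifold. If an analytic function on an analytic manifold vanishes identically on no component, then its pullback by some proper analytic surjection from a manifold is locally, in suitable coordinates, a monomial times a unit.*

**Fact 3** (van den Dries and Miller, 1996) *Globally subanalytic functions are closed under differentiation and under minimization over subanalytic families of compact sets, and minimizers can be chosen subanalytically. Such functions are analytic off a closed null set. In one variable, as $t\downarrow0$, they either vanish identically or are asymptotic to a nonzero multiple of a rational power of $t$.*

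To describe the normal form, suppose we have a continuous map $\theta:W\to\mathbb R^k$ with $k\ge0$, an open ball $\Theta\subset\mathbb R^k$, and an analytic map $s:\Theta\to W$ with $\theta(s(t))=t$. For $t\in\Theta$ and $w\in\theta^{-1}(\Theta)$ put

$$(4)\qquad \begin{gathered}L(z,t)=\ell(z,s(t)),\qquad R(t)=r(s(t)),\qquad \Omega(t)=Q(s(t)),\\ N(w)=r(w)-R(\theta(w)),\qquad q(w)=Q(w)-\Omega(\theta(w)).\end{gathered}$$

Here $(L,\Omega)$ is the regular model and $(N,q)$ is the remainder.

**Definition** *The distribution $P$ is* reducible *if $\theta,\Theta,s$ can be chosen so that the following hold.*

*(i) For each $z$ there is $C_z>0$ with $|\ell(z,w)-L(z,\theta(w))|\le C_zN(w)$. Moreover $q\ge0$ wherever $N=0$.*

*(ii) The Hessian $\nabla^2R$ is positive definite on $\Theta$, and all minimizers of $r$ have the same value $\theta(w)=\theta^*\in\Theta$.*

*(iii) The function $\Omega$ is analytic, and is either constant or without critical points.*

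*(iv) Some analytic manifold $M$ maps analytically onto $\theta^{-1}(\Theta)$ in such a way that $\theta:M\to\Theta$ is analytic and proper. Each point of $M$ has local coordinates $(\theta,y)$, with $y=0$ at the point, in which each of $N$ and $q$ is either zero or a monomial in $y$ times a unit.*

By (i) and (iv), $\ell-L$ is divisible by $N$ on $M$. Thus

$$(5)\qquad \ell(z,\cdot)=L(z,\theta)+a(z,\cdot)N,\qquad \mathbb E_P\,a(Z,\cdot)=1,$$

where we set $a=1$ on components on which $N\equiv0$. The integral form of Taylor's formula for division by a monomial shows that $a$ and all its derivatives on $M$ are jointly continuous with $z$.

**Proposition 1** *Under Assumption 1 the reducible distributions form a weakly open set. There are points $z_1,\dots,z_m$ such that, for every $P$, the distribution*

$$P_\mu=\frac{P+\sum_i\mu_i\delta_{z_i}}{1+\sum_i\mu_i}$$

*is reducible for Lebesgue-almost every $\mu\in(0,\infty)^m$. In particular, the reducible distributions are dense in total variation.*

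PROOF *Openness.* Let $P$ be reducible, and shrink $\Theta$ to a relatively compact ball about $\theta^*$. For $P'$ near $P$, the function $R$ is replaced by $R'=\mathbb E_{P'}L$, which is close to $R$ in $C^2$. The function $N$ is replaced by $a'N$, where $a'=\mathbb E_{P'}a$ is close to 1. Since $a'N$ is analytic and divisible by $N$, the factor $a'$ is a unit. Uniform convergence of the risks forces the minimizers of $r_{P'}$ to have $\theta$ near $\theta^*$. They therefore have $N=0$, and their $\theta$ is the minimizer of $R'$. All four conditions persist.

*Finitely many losses control the rest.* Apply Fact 1 to the functions $\ell(z,w)-\ell(z,w')$ on $W'\times W'$. Finitely many of them, with $z=z_1,\dots,z_m$, generate the same ideal as the whole family at every point of $W\times W$. With $h(w)=(\ell(z_i,w))_{i\le m}$, compactness gives

$$(6)\qquad |\ell(z,w)-\ell(z,w')|\le C_z|h(w)-h(w')|,\qquad w,w'\in W.$$

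*The regular model.* Fix $P$. Up to a positive factor, which does not affect reducibility, the risk under $P_\mu$ is $f_\mu=r_P+\mu\cdot h$. The function $\Phi(\mu)=\min_Wf_\mu$ is concave and subanalytic. Almost every $\mu$ has a neighborhood on which $\Phi$ is analytic and $\nabla^2\Phi$ has constant rank, say $k$. On this neighborhood every minimizer $w$ of $f_\mu$ satisfies

$$(7)\qquad h(w)=\nabla\Phi(\mu),$$

because $\Phi(\mu')\le f_{\mu'}(w)$, with equality at $\mu'=\mu$.

Reorder the coordinates so that the leading $k\times k$ block of $\nabla^2\Phi$ is negative definite. Split $\mu=(\alpha,\beta)$ and $h=(\theta,\eta)$ accordingly. Locally, $(\alpha,\beta)\mapsto(\nabla_\alpha\Phi,\beta)$ is a diffeomorphism onto a product of balls $\Theta\times\mathcal B$. Write its inverse as $(\alpha(t,\beta),\beta)$. The Schur complement of the leading block vanishes, so $\nabla_\beta\Phi=\chi(\nabla_\alpha\Phi)$ for an analytic map $\chi$. By (6) and (7), the set

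$$F_t=\{w:h(w)=(t,\chi(t))\}$$

is exactly the set of minimizers of $f_{(\alpha(t,\beta),\beta)}$, whatever $\beta\in\mathcal B$ is.

Choose subanalytically a minimizer $s(t)$ of $Q$ on $F_t$. Discard a closed null set of values $t$ and cover the rest by countably many balls. We may then assume that $s$ is analytic on $\Theta$ and that (iii) holds.

Fix $\beta\in\mathcal B$ and define $R,N,q$ from $f_{(\alpha,\beta)}$ as in (4). Note that $N$ and $q$ do not depend on $\alpha$. If $\theta(w)=t$, the optimality of $s(t)$ for $(\alpha(t,\beta'),\beta')$ gives

$$N(w)+(\beta'-\beta)\cdot(\eta(w)-\chi(t))\ge0\qquad\text{for all }\beta'\in\mathcal B.$$

Hence $N(w)\ge c|h(w)-h(s(t))|$. Together with (6) and the choice of $s$, this proves (i).

The function $t'\mapsto R(t')+(\alpha(t,\beta)-\alpha)\cdot t'$ is smallest at $t'=t$. Therefore $\nabla R(t)=\alpha-\alpha(t,\beta)$ and $\nabla^2R=-(\nabla^2_{\alpha\alpha}\Phi)^{-1}$. So (ii) holds, with any prescribed $\theta^*\in\Theta$, if we take $\alpha=\alpha(\theta^*,\beta)$.

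*The remainder.* By Fact 2, the graph of $Q$ is an analytic image of a compact manifold. On the part of that manifold lying over $\Theta$, the functions $\theta,N,q$ are analytic and $\theta$ is proper. On each component, apply Fact 2 to the product of those of $N,q$ that do not vanish identically. We obtain a manifold $M$, still proper over $\Theta$, with countably many charts $x$ in which $N$ and $q$ are zero or monomials times units.

By Sard's theorem, almost every $\theta^*$ is a regular value of the restriction of $\theta$ to every coordinate subspace $\{x_i=0,\ i\in I\}$ of every chart. Take a point in the fibre over such a $\theta^*$, and let $I$ index the coordinates that vanish there. The differentials of $\theta$ and of $(x_i)_{i\in I}$ are independent, so these functions extend to coordinates as required in (iv). By properness, (iv) holds over a smaller ball about $\theta^*$.

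Thus for every $\beta$, almost every $\theta^*$ gives a reducible distribution. The set of good $\mu$ is open, hence measurable, and Fubini's theorem finishes the proof. $\square$

## 3 THE GAIN FROM REGULARIZATION

We first compare the network with its regular model for an arbitrary training distribution $P'$ near $P$. For small $\lambda\ge0$, the function $R'+\lambda\Omega$ is uniformly strongly convex on a fixed ball about $\theta^*$. Let $\theta'_\lambda$ be its minimizer there. The minimizers of $r_{P'}$ all have risk $R(\theta'_0)$, and their smallest penalty is $\Omega(\theta'_0)$.

**Proposition 2** *Let Assumption 1 hold and let $P$ be reducible. Let $w$ be any minimizer of $r_{P'}+\lambda Q$, where $\lambda>0$.*

*(a) There is a function $\nu(\lambda)$, either zero or equal to $b_1\lambda^{\rho_1}$ with $b_1>0$ and rational $\rho_1>1$, such that*

$$(8)\qquad r(w)=R(\theta'_\lambda)+(1+o(1))\,\nu(\lambda)\qquad\text{as }P'\to P,\ \lambda\to0.$$

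*(b) If $\Omega$ is constant, then $r(w)\ge R(\theta'_0)$ for all $P'$ near $P$ and all $\lambda>0$.*

PROOF *A stationarity estimate.* Suppose that $r(w)\le r^*+\varepsilon$ for a small fixed $\varepsilon$. This is automatic in (a). In (b) the opposite case is trivial, since $R(\theta'_0)\to r^*$.

Then $\theta(w)$ is near $\theta^*$ and $N(w)\le\varepsilon$. Lift $w$ to a point of $M$. This point minimizes

$$R'(\theta)+\lambda\Omega(\theta)+a'N+\lambda q$$

on $M$, so all partial derivatives vanish there. Comparison with $s(\theta(w))$ gives $a'N+\lambda q\le0$, and hence $q\le0$. By (i) and properness, for small $\varepsilon$ the point lies in any prescribed neighborhood of the compact set $\{\theta=\theta^*,\ N=q=0\}$. Cover this set by finitely many small charts from (iv), centered on it.

In such a chart, either $q\equiv0$ or the monomial of $q$ contains some variable $y_i$. In the second case, provided the chart is small enough,

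$$|y_i\,\partial_{y_i}q|\ge|q|/2,\qquad |y_i\,\partial_{y_i}(a'N)|\le CN.$$

Stationarity in $y_i$ then gives $\lambda|q|\le CN$, which is also true in the first case. The monomials do not involve $\theta$, so $|\partial_\theta(a'N)|\le CN$ and $|\partial_\theta q|\le C|q|$. Stationarity in $\theta$ now yields

$$(9)\qquad |\nabla R'(\theta(w))+\lambda\nabla\Omega(\theta(w))|\le CN(w).$$

The constant is independent of $P'$ and $\lambda$.

*Proof of (b).* By (9) and strong convexity, $|\theta(w)-\theta'_0|\le CN(w)$. Convexity of $R$ gives

$$r(w)=R(\theta(w))+N(w)\ge R(\theta'_0)+\bigl(1-C|\nabla R(\theta'_0)|\bigr)N(w).$$

The last factor in parentheses is positive for $P'$ near $P$.

*Proof of (a).* Now (9) gives $|\theta(w)-\theta'_\lambda|\le CN(w)$. Since $\nabla R(\theta^*)=0$,

$$r(w)=R(\theta'_\lambda)+(1+o(1))N(w).$$

It remains to evaluate $N(w)$. Define

$$\psi(\lambda)=\max_{\theta=\theta^*}(-N-\lambda q),\qquad \tilde\psi(\lambda)=\max_{\theta=t}(-a'N-\lambda q),$$

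where the maxima run over fibres in $M$, and $t=\theta(w)$ is held fixed. Both functions are convex and nonnegative, and only points with $q\le0$ matter. By (i) and compactness, $\psi(\lambda)=o(\lambda)$. By Fact 3, either $\psi$ vanishes near 0, or $\psi\sim c_1\lambda^{\rho_1}$ with $c_1>0$ and rational $\rho_1>1$.

Finitely many product charts cover all fibres near $\theta^*$. Passing between $(t,y)$ and $(\theta^*,y)$ multiplies $N$ and $q$ by $1+o(1)$, and also $a'=1+o(1)$. Hence there is $\delta=o(1)$ such that, for all $u\ge0$,

$$(1-\delta)\,\psi((1-\delta)u)\le\tilde\psi(u)\le(1+\delta)\,\psi((1+\delta)u).$$

The lift of $w$ attains the maximum defining $\tilde\psi(\lambda)$, so $|q(w)|$ is a subgradient of $\tilde\psi$ at $\lambda$. If $\psi$ vanishes near 0, this gives $q(w)=N(w)=0$, and we put $\nu=0$.

Otherwise, bound the subgradient by the difference quotients at $(1\pm\epsilon)\lambda$, pass to the limit, and let $\epsilon\to0$. This gives $|q(w)|\sim\rho_1c_1\lambda^{\rho_1-1}$. Therefore

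$$a'N=\lambda|q(w)|-\tilde\psi(\lambda)\sim(\rho_1-1)c_1\lambda^{\rho_1},$$

which proves (8). $\square$

Let $\Omega_n$ be the smallest penalty among the minimizers of $r_{P_n}$. Let $\Omega^*=\Omega(\theta^*)$ be the same quantity for $r$, and let $w_\lambda$ minimize $r+\lambda Q$.

**Theorem 1** *Let Assumption 1 hold and let $P$ belong to the open, dense set of reducible distributions. Then $\Gamma_n=O(n^{-2})$. More precisely:*

*(a) Suppose that $\Omega$ is not constant. There are $b>0$ and a rational $\rho\in(1,2]$ such that $r(w_\lambda)-r^*\sim b\lambda^\rho$ as $\lambda\to0$. The limit*

$$\kappa=2\lim_{n\to\infty}n\,(\mathbb E\,\Omega_n-\Omega^*)$$

*exists. As $n\to\infty$ and $\lambda\to0$ in any manner,*

$$(10)\qquad J_n(\lambda)-J_n(0)=(b+o(1))\,\lambda^\rho-(\kappa+o(1))\,\frac\lambda n+O(e^{-cn}).$$

*If $\kappa>0$, then*

$$(11)\qquad \Gamma_n\sim(\rho-1)\,b\,(\lambda_n^*)^{\rho},\qquad\text{where}\quad \lambda_n^*=\Bigl(\frac{\kappa}{\rho\,b\,n}\Bigr)^{1/(\rho-1)},$$

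*and a sequence $\lambda_n$ gains $(1+o(1))\Gamma_n$ if and only if $\lambda_n\sim\lambda_n^*$. If $\kappa=0$, then $\Gamma_n=o(n^{-2})$. If $\kappa<0$, then $\Gamma_n=O(e^{-cn})$, and for large $n$ every $\lambda\ge e^{-cn}$ is worse than $\lambda=0$.*

*(b) Suppose that $\Omega$ is constant. With probability at least $1-Ce^{-cn}$, we have $r(\hat w_n(\lambda))\ge r(\hat w_n(0))$ simultaneously for all $\lambda>0$.*

PROOF The loss is bounded. By (3), we may work on the event that $P'=P_n$ lies in a small fixed neighborhood of $P$, at a cost of $O(e^{-cn})$. Part (b) is then Proposition 2(b).

For (a), put $H=\nabla^2R(\theta^*)$ and $f(\lambda)=R(\theta'_\lambda)$. Implicit differentiation gives

$$\frac{d\theta'_\lambda}{d\lambda}=-(\nabla^2R'+\lambda\nabla^2\Omega)^{-1}\nabla\Omega.$$

Since $\nabla R(\theta^*)=0$, as $P'\to P$ and $\lambda\to0$ we have

$$f''(\lambda)\to2b_0,\qquad b_0=\tfrac12\nabla\Omega(\theta^*)^TH^{-1}\nabla\Omega(\theta^*)>0.$$

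Define $b$ and $\rho$ by $b_0\lambda^2+\nu(\lambda)\sim b\lambda^\rho$. Then $1<\rho\le2$, and (8) becomes

$$(12)\qquad r(\hat w_n(\lambda))-r(\hat w_n(0))=\lambda f'(0)+(b+o(1))\lambda^\rho.$$

The same calculation with $P'=P$ gives the assertion about $w_\lambda$.

Next we expand $f'(0)$. With derivatives taken at $\theta^*$, put

$$\bar V=\nabla R',\qquad \bar U=\nabla^2R'-H,\qquad T=\nabla^3R.$$

Let $\zeta$ be the sum of the norms of the first three derivatives of $R'-R$ at $\theta^*$. These are means of bounded centered variables, so $\mathbb E\zeta^3=O(n^{-3/2})$. Fourth derivatives are uniformly bounded. Expanding the equation $\nabla R'(\theta'_0)=0$ gives

$$\theta'_0-\theta^*=\delta_1+\delta_2+O(\zeta^3),$$

$$\delta_1=-H^{-1}\bar V,\qquad \delta_2=-H^{-1}\bigl(\bar U\delta_1+\tfrac12T[\delta_1,\delta_1]\bigr).$$

Also,

$$\nabla R(\theta'_0)=H(\delta_1+\delta_2)+\tfrac12T[\delta_1,\delta_1]+O(\zeta^3),\qquad \nabla^2R'(\theta'_0)=H+\bar U+T[\delta_1]+O(\zeta^2).$$

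Hence $\nabla^2R'(\theta'_0)^{-1}\nabla R(\theta'_0)=\delta_1+2\delta_2+O(\zeta^3)$, and

$$-f'(0)=\nabla\Omega\cdot(\delta_1+2\delta_2)+\nabla^2\Omega[\delta_1,\delta_1]+O(\zeta^3),$$

$$\Omega_n-\Omega^*=\nabla\Omega\cdot(\delta_1+\delta_2)+\tfrac12\nabla^2\Omega[\delta_1,\delta_1]+O(\zeta^3).$$

As $\mathbb E\delta_1=0$, both $-\mathbb Ef'(0)$ and $2(\mathbb E\Omega_n-\Omega^*)$ equal $\kappa/n+O(n^{-3/2})$, where

$$(13)\qquad \kappa=\operatorname{tr}(\Sigma\,\nabla^2\Omega)+2\,\nabla\Omega^TH^{-1}\Bigl(\mathbb E[\nabla^2L\,H^{-1}\nabla L]-\tfrac12T[\Sigma]\Bigr)$$

and $\Sigma=H^{-1}\mathbb E[\nabla L\,\nabla L^T]H^{-1}$. The $o(1)$ term in (12) is bounded and tends to zero as $P_n\to P$ and $\lambda\to0$. Taking expectations proves (10).

It remains to exclude $\lambda>\lambda_1$, for any small fixed $\lambda_1$. For $P_n$ close enough to $P$, (12) gives $r(\hat w_n(\lambda_1))\ge r^*+b\lambda_1^\rho/2$. The training error of a minimizer of (1) is nondecreasing in $\lambda$, and $r_{P_n}\to r$ uniformly. It follows that $r(\hat w_n(\lambda))\ge r^*+b\lambda_1^\rho/4$ for all $\lambda>\lambda_1$, with probability tending to one. Since $J_n(0)\to0$, these values of $\lambda$ are eventually worse than zero.

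Minimizing (10) now gives the remaining claims. The bound $O(n^{-2})$ follows from $\rho/(\rho-1)\ge2$. $\square$

**Remark** For one-dimensional regression with $\mathbb EX^2=1$ and $Q=w^2$, put $U=X^2-1$ and $V=XY-w^*X^2$. Then $\rho=2$, $b=(w^*)^2$ and $\kappa=2(\mathbb EV^2-2w^*\mathbb E[UV])$. So (11) returns Koistinen's $\alpha_1/n$ and his gain $\alpha_1^2(w^*)^2n^{-2}$. Some exceptional set is unavoidable: when $w^*=0$, letting $\lambda\to\infty$ removes the whole excess risk, which has order $1/n$.

The first example shows that the parametrization can reverse the effect of weight decay. Take a linear network with $K$ layers, $d$ inputs and one output. Use squared loss and $Q=\|w\|^2$ on a large ball. The loss depends only on the end-to-end coefficient vector $\theta$, and the arithmetic-geometric mean inequality gives $\Omega(\theta)=K|\theta|^{2/K}$. Thus (8) holds directly with $\nu=0$, and the proof above applies.

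Let $Y=X^T\theta^*+\epsilon$ with $\theta^*\ne0$ and $\mathbb EXX^T=I$. Let the data be bounded, and the noise independent of $X$ and centered with variance $\sigma^2>0$. Then

$$\rho=2,\qquad b=|\theta^*|^{4/K-2},\qquad \kappa=2\sigma^2\,(d-2+2/K)\,|\theta^*|^{2/K-2}.$$

For $d\ge2$, weight decay helps at every depth. For $d=1$ it helps when $K=1$ and hurts when $K\ge3$, although the model is correctly specified.

The second example shows that $\rho<2$ occurs on open sets. For an integer $j\ge2$, take

$$g(x,w)=w_1x_1+(w_2-1)^{2j}x_2,\qquad W=[-2,2]^2,\qquad Q=\|w\|^2,$$

with squared loss, $X$ uniform on $\{-1,1\}^2$ and $Y=X_1-X_2$. This distribution is reducible with $\theta=w_1$ and $s(t)=(t,1)$. For (iv), substitute $w_2=2\sin\phi$. With $y=w_2-1$ we have $N=2y^{2j}+y^{4j}$ and $q=2y+y^2$. Hence $\rho=2j/(2j-1)$ and $\kappa=2$.

The optimal parameter therefore has order $n^{-(2j-1)}$, and the gain has order $n^{-2j}$. The classical choice $\lambda=c/n$ loses an amount of order $n^{-2j/(2j-1)}$. For nearby distributions $N$ changes by a factor close to 1 and $\kappa$ stays positive, so all these orders persist.

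## 4 NONSMOOTH NETWORKS AND UNBOUNDED WEIGHTS

On a finite sample space we can drop both analyticity and the bound on the weights.

**Assumption 2** *We have $\mathcal Z=\{z_1,\dots,z_m\}$ and $W=\mathbb R^D$. The functions $h_i=\ell(z_i,\cdot)$ and $Q$ are nonnegative, continuous and definable in an o-minimal expansion of the real exponential field. Also $Q(w)\to\infty$ as $|w|\to\infty$.*

ReLU, max pooling and the smooth components listed in Section 2 are all definable in this sense; see Kratsios et al. (2026). We use the monotonicity and $C^k$ cell decomposition theorems (van den Dries, 1998).

The unregularized problem may now have no solution. We interpret $r(\hat w_n(0))$ as a limit of $r$ along a minimizing sequence. The proof below shows that, generically, this limit is unique outside an event of exponentially small probability. The risk is uncontrolled on that event, so in this section we use

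$$J_n(\lambda)=\mathbb E\min\{r(\hat w_n(\lambda))-r^*,\,1\}.$$

Identify $P$ with its probability vector $p$. For $\mu\in(0,\infty)^m$, let $\Omega(\mu)$ be the smallest penalty of a minimizer of $\mu\cdot h$. Put $\Omega(\mu)=\infty$ if there is no minimizer.

**Proposition 3** *Let $F$ be definable on $\mathcal U\times(0,1)$, where $\mathcal U\subset\mathbb R^m$ is open. Outside a definable set of dimension less than $m$, each point of $\mathcal U$ has a neighborhood $\mathcal V$ with the following properties. The function $F$ is $C^3$ on $\mathcal V\times(0,t_0)$ for some $t_0>0$. As $t\downarrow0$, $F(\cdot,t)$ either converges in $C^3(\mathcal V)$ or tends uniformly to $\pm\infty$.*

PROOF By monotonicity, the pointwise limit exists in $[-\infty,\infty]$. By cell decomposition, near a generic point $F$ is $C^3$ for small $t$, and the limit is either finite and continuous or identically infinite.

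Replace $F$ by $F/\sqrt{1+F^2}$, with limit $F_0$. For each $\varepsilon>0$, the closed sets

$$\{\mu:|F(\mu,t)-F_0(\mu)|\le\varepsilon\text{ for all }t\le1/i\}$$

cover this neighborhood as $i$ varies. By Baire's theorem, the extension of $F$ to $t=0$ is jointly continuous at $(\mu,0)$ for a dense set of $\mu$. This set is definable, so its complement has dimension less than $m$. On compact subsets of its interior the convergence is uniform.

Apply the same argument to each derivative in $\mu$ of order at most three. By the mean value theorem, a derivative of a uniformly bounded family cannot tend uniformly to $\pm\infty$ on a ball. $\square$

**Theorem 2** *Under Assumption 2, for every $p$ outside a closed null subset of the simplex, $\Gamma_n=O(n^{-2})$. More precisely, one of the following holds.*

*(a) Near $p$, the function $\Omega$ is finite and $C^3$, with nonzero gradient. The limit $b=\lim_{\lambda\downarrow0}(r(w_\lambda)-r^*)/\lambda^2$ exists in $(0,\infty]$. With $\kappa=\operatorname{tr}[(\operatorname{diag}p-pp^T)\nabla^2\Omega(p)]$,*

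$$n^2\,\Gamma_n\to\frac{\max(\kappa,0)^2}{4b}.$$

*If $\kappa>0$ and $b<\infty$, then $\lambda=\kappa/(2bn)$ attains this limit.*

*(b) Near $p$, the function $\Omega$ is constant, possibly infinite. With probability at least $1-C\exp(-cn^{1/5})$, no $\lambda>0$ lowers the risk by more than $C\exp(-cn^{1/5})$.*

PROOF We discard finitely many definable subsets of $(0,\infty)^m$ of dimension less than $m$. The properties we need survive a rescaling of $\mu$, up to constants. So only rays lying entirely in the discarded set are exceptional. These meet the simplex in a definable null set, whose closure is also null.

We may assume that $\Phi(\mu)=\inf_w\mu\cdot h(w)$ is $C^3$ near $p$, and that $\Omega$ is as in (a) or (b). Let $\hat p$ be the empirical probability vector and $\xi=\hat p-p$. We work on the event that $\hat p$ lies in a small neighborhood $\mathcal V$ of $p$.

Along a minimizing sequence, $h$ is bounded. As in (7), each of its limit points equals $\nabla\Phi(\hat p)$. Thus $r(\hat w_n(0))=p\cdot\nabla\Phi(\hat p)$. Since the losses are nonnegative, $r\ge(1-C|\xi|)\,r_{P_n}$. This gives the following observation.

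$(\ast)$ For fixed $\varepsilon>0$ and small enough $|\xi|$, every $w$ with training error at least $\Phi(\hat p)+\varepsilon$ has risk at least $r^*+\varepsilon/2>r(\hat w_n(0))$.

*Case (a).* Put

$$\Delta(\mu,\lambda)=\min_w\{\mu\cdot h(w)+\lambda Q(w)\}-\Phi(\mu).$$

A minimizer $w$ satisfies $Q(w)\le\Delta/\lambda\le\Omega$. As $\lambda\to0$, its limit points minimize $\mu\cdot h$. Hence $\Delta/\lambda\to\Omega$, and by Proposition 3 we may take the convergence to be in $C^3(\mathcal V)$.

As in (7), $h(w)=\nabla\Phi+\nabla\Delta$, with gradients taken in $\mu$. So $B=\mu\cdot\nabla\Delta$ is the increase in training error, and

$$(14)\qquad r(\hat w_n(\lambda))-r(\hat w_n(0))=B(\hat p,\lambda)-\xi\cdot\nabla\Delta(\hat p,\lambda).$$

For $\mu'$ near $\mu$, Taylor's formula and the homogeneity of $\Phi$ give

$$\mu'\cdot h(w)\ge\Phi(\mu')\ge\mu'\cdot\nabla\Phi(\mu)-C|\mu'-\mu|^2.$$

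Taking $\mu'=\mu-\nabla\Delta/(2C)$, we get $B\ge|\nabla\Delta|^2/(4C)\ge c\lambda^2$ for small $\lambda$. By Proposition 3, we may assume that $B/\lambda^2$ converges uniformly, either to a positive continuous function or to $\infty$.

By Taylor's formula, the expectation of the last term in (14) is $-(\kappa+o(1))\lambda/n$. Thus (10) holds with $\rho=2$, where for $b=\infty$ the coefficient of $\lambda^2$ tends to infinity. Values of $\lambda$ bounded away from zero are excluded by $(\ast)$ and the monotonicity of the training error. Minimizing over $\lambda$ proves (a).

*Case (b).* Put $K_u=\{Q\le\Omega-u\}$ if $\Omega<\infty$, and $K_u=\{Q\le1/u\}$ otherwise. A minimizer $w$ of (1) minimizes the training error over $\{Q\le Q(w)\}$, and $Q(w)\le\Omega$. If $Q(w)=\Omega$, then $w$ is an unregularized solution and there is nothing to prove. Otherwise $w$ minimizes the training error over some $K_u$ with $u\in(0,\infty]$.

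For small $u$, define

$$\Psi(\mu,u)=\min_{K_u}\mu\cdot h-\Phi(\mu).$$

This is positive, since $K_u$ is compact and contains no minimizer of $\mu\cdot h$. It is nondecreasing in $u$. Generically, its limit as $u\downarrow0$ is either bounded away from zero on $\mathcal V$ or identically zero there. The observation $(\ast)$ settles the first possibility. In the second, it settles all $u\ge u_0$ for any fixed $u_0$.

For the remaining values of $u$, put $\Lambda=\log(1/\Psi)$. By Proposition 3 we may assume that $1/\Lambda\to0$ in $C^1(\mathcal V)$. Hence $|\nabla\Psi|\le\Psi\Lambda^2$ for $u<u_0$. As before, $h(w)=\nabla\Phi+\nabla\Psi$. By homogeneity, evaluating at $\hat p$,

$$r(w)-r(\hat w_n(0))=\Psi-\xi\cdot\nabla\Psi\ge e^{-\Lambda}(1-|\xi|\Lambda^2).$$

The right side is negative only if $\Lambda>|\xi|^{-1/2}$, and it is then at least $-C\exp(-|\xi|^{-1/2}/2)$. Finally, $\Pr(|\xi|>n^{-2/5})\le C\exp(-cn^{1/5})$ by Hoeffding's inequality. $\square$

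The case $\Omega=\infty$ does occur. For sigmoid and tanh networks, Lim, Michałek and Qi (2022) showed that the infimum can fail to be attained on an open set of responses. Martinelli et al. (2025) often observed training runs that approach such minima at infinity. Weight decay keeps the weights finite in this situation, but by Theorem 2(b) it generically gives essentially no improvement in the risk.

## 5 DISCUSSION

Under either of our assumptions, the order $n^{-2}$ found by Koistinen (1998) bounds the generic gain for every architecture. In the analytic case his sign condition becomes a statement about the bias of the fitted penalty. His exponents need not survive, because the singular part of the network can make regularization more costly than a quadratic expansion predicts. In comparison with Lam and Wang (2026), we treat penalties only, but we need neither uniqueness nor nondegeneracy of the minimizer.

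Several ingredients have earlier sources. Watanabe (2009) developed the use of resolution of singularities in learning theory, chiefly for leading-order asymptotics. Our construction of $\theta$ is a version of the generic active manifolds of Bolte, Daniilidis and Lewis (2011) and Drusvyatskiy, Ioffe and Lewis (2016). Combining resolution with Sard's theorem is a classical way to obtain generic equisingularity; compare Verdier (1976). The expansion of $\theta'_0$ is the usual one for M-estimators (Rilstone, Srivastava and Ullah, 1996). What is new is their combination into a normal form that is stable under sampling, the estimate (9), and the resulting laws for the gain.

The results concern global minimizers and a fixed distribution, and they are not uniform as $P$ approaches the exceptional set. That set can contain the much-studied problems in which a smaller network is exactly correct (Fukumizu, 2003). ReLU networks with continuous inputs are not covered. Parts (b) of both theorems apply to any data-dependent $\lambda$, including cross-validation, whereas the gains in parts (a) are for deterministic $\lambda$. The expansion (12) holds for all small $\lambda$ at once, and so offers a starting point for other selection rules.
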